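\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Graph Partitioning with Demands: Are Trees Harder than Stars?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Szyfelbein and Dereniowski introduced \textsc{Graph Partitioning with Demands} (GPD) and \textsc{Hierarchical Clustering with Demands} (HCD). Their lower bounds for supply trees use only stars, where the problems become variants of \textsc{Vertex Cover}. Their algorithms for trees lose much more than the algorithms for these variants do. We ask whether the depth of the tree really makes the problems harder.

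For GPD it does not. We give a $(2+\eps)$-approximation on trees that respects the demand bound $\rho W$ exactly and runs in polynomial time even when $\rho$ is part of the input. This matches the hardness on stars under the Unique Games Conjecture. The previous bound was $4+\eps$ in time $n^{O(1/\rho)}$. For demands on sets of at most $r$ vertices the ratio is $r+\eps$, which is also tight.

For HCD on trees we improve the ratio from $4e/(e-1)\approx6.33$ to $16/9+\eps$. Up to $\eps$, this is the ratio of Bansal, Batra, Farhadi and Tetali for \textsc{Min-Sum Vertex Cover}, the case of an unweighted star. For arbitrary supermodular demands we show that trees and stars have the same approximation threshold, namely $4$.
\end{abstract}

\section{Introduction}

\textsc{Graph Partitioning with Demands}~\cite{SD} is defined on a supply graph $(V,E)$ with edge costs $c$, together with a set $D$ of vertex pairs with weights $w$. The demand of a set $U\subseteq V$ is
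\[
w(U)=\sum_{h\in D,\ h\subseteq U}w(h),
\]
and $W=w(V)$. Given a budget $B=\rho W$, one must delete edges of least total cost so that no component has demand above $B$. \textsc{Hierarchical Clustering with Demands} asks for a rooted tree $\mathcal T$ with leaf set $V$ that minimizes
\[
c(\mathcal T)=\sum_{uv\in E}c(uv)\cdot w\bigl(V_{\operatorname{lca}(u,v)}\bigr),
\]
where $V_x$ is the set of leaves below $x$. This is Dasgupta's objective~\cite{Das} with demand in place of cardinality.

Both problems are hard when the supply graph is a star. Deleting an edge then removes one leaf together with its demands. Thus GPD becomes \textsc{Partial Vertex Cover}, and HCD with unit costs becomes \textsc{Min-Sum Vertex Cover}. These reductions account for all the lower bounds on trees in~\cite{SD}.

On a deeper tree there is no single quantity to be covered. The solution creates its own components, up to about $1/\rho$ of them can be close to the budget, and each poses a partial covering problem. A hierarchy must in addition be good for all budgets simultaneously. It would be natural for the loss inside a component and the loss in choosing the components to multiply. Our question is whether they have to: \emph{are supply trees harder than supply stars?}

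\subsection{Our results and techniques}

Table~\ref{tab} compares our bounds with the earlier ones. In three of its rows the question is settled, and the answer is no. For HCD with pair demands we extend the best published ratio for stars to all trees. We do not determine the approximation threshold in that case.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Problem & Trees, \cite{SD} & Trees, this paper & Hardness on stars & Reference\\
\hline
GPD & $4+\eps$, fixed $\rho$ & $2+\eps$, any $\rho$ & $2-\eps$ (UGC) & Corollary~\ref{cor:gpd}\\
GPD, $r$-vertex demands & -- & $r+\eps$, any $\rho$ & $r-\eps$ (UGC) & Theorem~\ref{thm:gpd}\\
HCD & $4e/(e-1)$ & $16/9+\eps$ & $1.0748$ (UGC) & Theorem~\ref{thm:hcd}\\
HCD, supermodular & -- & $4$ & $4-\eps$ & Theorem~\ref{thm:greedy}\\
\hline
\end{tabular}
\caption{Approximation ratios. The lower bounds follow from \cite{SD,KR,FLT}.}\label{tab}
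\end{table}

Section~\ref{sec:greedy} analyzes a greedy rule that works for every supermodular demand function.

Section~\ref{sec:gpd} treats GPD. We store a solution for every rooted subtree and repeatedly improve one of them by choosing a new top component. To find this component we solve a linear program and slice its solution into geometric layers, each of which respects the budget. Either some layer is already an improvement, or the inequalities expressing that none is can be integrated. In the latter case they show that the usual vertex-cover rounding gives an improvement. As a result, the factor $2$ is paid only once.

Section~\ref{sec:hcd} treats HCD. Our GPD algorithm reduces it to instances in which the relevant cluster demands are within a constant factor of each other. After guessing a constant number of cuts, such an instance resembles a star whose leaves have been replaced by trees. Roundings for \textsc{Min-Sum Vertex Cover} treat the two ends of a demand independently. Here this is impossible, because the two ends may share most of their path to the center. Lemma~\ref{lem:round} gives a dependent rounding under which every demand fares as well as if it had been covered by two independent trials.

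\subsection{Related work}

The closest work is~\cite{SD}. Besides the bounds in Table~\ref{tab}, it gives bi-criteria algorithms for trees and for general graphs. We borrow three of its ideas: demand constraints anchored at a vertex, guessing the cuts on the subtree spanned by a small separator, and comparing with the level sets of an optimal hierarchy. The last one goes back to Charikar and Chatziafratis~\cite{CC}.

With $B=0$, GPD on trees is \textsc{Multicut}, for which Garg, Vazirani and Yannakakis give a $2$-approximation~\cite{GVY}. With vertex weights in place of pair demands, it is the tree partitioning problem that Lukes solves by pseudo-polynomial dynamic programming~\cite{Luk}. Mestre gives a $(2+\eps)$-approximation for \textsc{Partial Multicut} on trees~\cite{Mes}, which has one global constraint rather than one per component. Guessing the most expensive edges is standard in partial covering~\cite{KPS}. Our final rounding step in Section~\ref{sec:gpd} assigns each demand to one endpoint and moves to an extreme point, as in the work of Bandyapadhyay, Banik and Bhore on colorful vertex cover~\cite{BBB}.

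Feige, Lov\'asz and Tetali~\cite{FLT} show that the threshold for \textsc{Min-Sum Set Cover} is $4$. Bansal, Batra, Farhadi and Tetali~\cite{BBFT} obtain $16/9$ for \textsc{Min-Sum Vertex Cover} and show that this is the integrality gap of the natural relaxation. The distribution by which we perturb labels in Section~\ref{sec:hcd} is a continuous form of their kernel. For the related problem of average-case vertex search in trees, Szyfelbein gives a $(4+\eps)$-approximation~\cite{Szy}.

\section{Preliminaries}

The supply graph is a tree $T=(V,E)$ on $n$ vertices. Costs and demands are non-negative integers unless stated otherwise. We identify a subtree with its vertex set, write $f(U)=\sum_{u\in U}f_u$ for a vector $f$, and put $t^+=\max\{t,0\}$. Running times suppress a polynomial factor in the input length.

Deleting the edges of $T$ one at a time defines a binary clustering tree. Its cost is obtained by charging each edge $e$ the product of $c(e)$ and the demand of the component from which $e$ is deleted. Our HCD algorithms output such a deletion order.

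Fix an optimal clustering tree. Let $\lambda^*(e)$ be the demand of its smallest cluster containing $e$, and let $E^*_q=\{e:\lambda^*(e)>q\}$ for $q\ge0$. Then
\begin{equation}\label{eq:levels}
\OPT=\sum_{e}c(e)\lambda^*(e)=\int_0^\infty c(E^*_q)\,dq .
\end{equation}
The maximal clusters of demand at most $q$ partition $V$, and $E^*_q$ is the set of edges between them. Hence every component of $T\setminus E_q^*$ has demand at most $q$.

\section{Warm Up: Supermodular Demands}\label{sec:greedy}

In this section $w$ is any monotone supermodular set function that vanishes on sets of size at most one. It is given by a value oracle. If an edge $e$ splits a subtree $H$ into $H_1$ and $H_2$, put
\[
\Delta_H(e)=w(H)-\max\{w(H_1),w(H_2)\}.
\]
For pair demands, $c(e)/\Delta_H(e)$ is the generalized conductance of~\cite{SD} with the product in the denominator replaced by a minimum. While some component $H$ has positive demand, the greedy algorithm deletes an edge of $H$ minimizing this ratio among those with $\Delta_H(e)>0$. The remaining edges are then deleted for free.

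\begin{theorem}\label{thm:greedy}
The greedy algorithm is a $4$-approximation for HCD on trees with supermodular demands. For every $\eps>0$, a $(4-\eps)$-approximation is NP-hard on stars.
\end{theorem}
\begin{proof}
Suppose that deleting $F\subseteq E_H$ from $H$ leaves components of demand at most $q$. Orient each edge of $F$ towards its side of larger demand in $H$, breaking ties arbitrarily. Some component $K$ has no outgoing edge. Let $U_1,\dots,U_m$ be the components of $H\setminus K$. By supermodularity,
\[
w(H)-q\le w(H)-w(K)\le\sum_{i}\bigl(w(H)-w(H\setminus U_i)\bigr)\le\sum_{e\in F}\Delta_H(e).
\]
Taking $F=E_H$ and $q=0$ shows that the greedy step is well defined. If $\phi_H$ is the minimum ratio in $H$, we also get $c(E_q^*\cap E_H)\ge\phi_H\cdot(w(H)-q)$.

Let $s_H$ be the larger demand of the two children of $H$. The algorithm pays
\[
\phi_H\,(w(H)-s_H)\,w(H)\le2\int_{s_H}^{w(H)}c(E^*_{t/2}\cap E_H)\,dt
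\]
at $H$. For fixed $t$, the clusters with $s_H<t\le w(H)$ are disjoint. By~\eqref{eq:levels}, the total is at most $2\int_0^\infty c(E^*_{t/2})\,dt=4\,\OPT$.

Given an instance of \textsc{Min-Sum Set Cover}, take a unit-cost star with one leaf per set. For each element create a unit demand consisting of the center and the sets containing the element. A deletion order costs the sum of the cover times. Deleting in order of decreasing $\lambda^*$ costs at most $\OPT$, and any other clustering tree converts to an order in the same way. So the $(4-\eps)$-hardness of~\cite{FLT} applies.
\end{proof}

\section{Graph Partitioning with Demands on Trees}\label{sec:gpd}

We solve a more general problem. Demands are nonempty sets of at most $r\le n$ vertices, and there are $d$ weight functions $w_1,\dots,w_d$ with budgets $B_1,\dots,B_d\ge0$. A set $U$ is \emph{light} if $w_i(U)\le B_i$ for all $i$, and every component of the solution must be light. We assume that singletons are light, since otherwise there is no solution.

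\begin{theorem}\label{thm:gpd}
For every $\eps\in(0,1]$, this problem has a deterministic $(1+\eps)r$-approximation on trees with running time $n^{O(d/\eps)}$.
\end{theorem}

\begin{corollary}\label{cor:gpd}
For every fixed $\eps>0$, GPD on trees has a polynomial-time $(2+\eps)$-approximation, with $\rho$ given in the input.
\end{corollary}

Under UGC, the factor $2$ cannot be improved for any fixed rational $\rho\in(0,1)$, even on stars~\cite[Theorem B.6]{SD}. A star with budget $0$ encodes vertex cover in $r$-uniform hypergraphs. So for constant $r\ge2$ the factor $r$ cannot be improved under UGC either~\cite{KR}.

\subsection{Improving the top component}

Root $T$. Let $p(v)$ be the parent of $v$, let $T_v$ be the subtree rooted at $v$, and let $c_v$ be the cost of the edge from $v$ to $p(v)$. A \emph{piece} is a nonempty connected vertex set, and its \emph{top} is its vertex closest to the root. For $X\subseteq V$, let $\partial X=\{v\notin X:p(v)\in X\}$.

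Fix an integer $k\ge2$. At the loss of a factor $1+1/k$, we may assume that all costs are integers of size at most $4kn^3$ (Appendix~\ref{app:scale}). The algorithm stores a feasible solution for each $T_v$, and we denote its cost by $A(v)$. Define
\[
y_v=A(v)-\sum_{u:\,p(u)=v}A(u),\qquad \gain(X)=y(X)-c(\partial X).
\]
The numbers $y_v$ may be negative. The gain of a set is the sum of the gains of its components. For a piece $K$ with top $a$, telescoping gives
\begin{equation}\label{eq:gain}
\gain(K)=A(a)-\sum_{b\in\partial K}\bigl(c_b+A(b)\bigr).
\end{equation}

\begin{lemma}\label{lem:improve}
Let $\alpha=\frac{rk}{k-1}+\frac1k$. There is a procedure running in time $n^{O(dk)}$ that either returns a light piece of positive gain or correctly reports that $y(K)\le\alpha\, c(\partial K)$ for every light piece $K$.
\end{lemma}

\begin{algorithm}[H]
\caption{Partitioning by top-component improvements}\label{alg:gpd}
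For each $v$, store the solution that deletes all edges of $T_v$\;
\While{\textnormal{Lemma~\ref{lem:improve} returns a piece $K$, with top $a$}}{
Replace the solution for $T_a$: delete the edges from $K$ to $\partial K$, and use the stored solution in $T_b$ for each $b\in\partial K$\;
}
\Return the solution stored at the root\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:gpd}]
By~\eqref{eq:gain}, each iteration of Algorithm~\ref{alg:gpd} decreases the non-negative integer $\sum_vA(v)$. So there are $O(kn^5)$ iterations. At termination, summing over the components $K$ of an optimal solution gives
\[
A(\mathrm{root})=y(V)=\sum_Ky(K)\le\alpha\sum_Kc(\partial K),
\]
and the last sum is the optimal cost. Choose $k=O(1/\eps)$ with $(1+1/k)\alpha\le(1+\eps)r$.
\end{proof}

\subsection{Finding an improvement}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Suppose that a light piece $K^*$ with top $a$ satisfies $y(K^*)>\alpha C$, where $C=c(\partial K^*)$. We generate $n^{O(dk)}$ candidate pieces and show that one of them is light and has positive gain. The procedure tests all candidates. From now on we consider only the vertices and demands contained in $T_a$.

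\medskip\noindent\emph{Step 1: guessing.} Define
\[
S=\{a\}\cup\{v\in K^*: w_i(K^*\cap T_v)>B_i/k\text{ for some }i\}.
\]
This is a piece with top $a$. Its leaves have disjoint subtrees and $K^*$ is light, so $S$ has at most $dk$ leaves. Let $N$ consist of the $dk$ most expensive vertices of $\partial K^*$, or all of them if there are fewer. Let $\tau$ be the largest cost in $\partial K^*\setminus N$, or $0$ if this set is empty. Then
\begin{equation}\label{eq:tau}
d\tau\le C/k.
\end{equation}
We enumerate the $n^{O(dk)}$ choices of $(a,S,N,\tau)$ and consider the correct one. Call $v\ne a$ \emph{tied} if $v\notin N$ and $c_v>\tau$. A tied vertex is in $K^*$ if and only if its parent is.

\medskip\noindent\emph{Step 2: the relaxation.} Let $\mathcal P$ be the set of $z\in[0,1]^{T_a}$ such that $z=1$ on $S$, $z=0$ on $N$, and $z_v\le z_{p(v)}$ for $v\ne a$, with equality if $v$ is tied. Define
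\[
Y(z)=\sum_vy_vz_v,\qquad G(z)=\sum_{v\ne a}c_v(z_{p(v)}-z_v),\qquad
s_b(h)=\Bigl(z_b-\sum_{u\in h}(z_b-z_u)\Bigr)^+,
\]
the last for demands $h\subseteq T_b$. Put $\beta=1-\frac{k-1}{rk}\in(0,1)$. We maximize $Y(z)-G(z)/(1-\beta)$ over $z\in\mathcal P$ subject to
\begin{align}
\sum_{h\subseteq T_a}w_i(h)\,s_a(h)&\le B_i&&\text{for all }i,\label{eq:top}\\
\sum_{h\subseteq T_b}w_i(h)\,s_b(h)&\le z_bB_i/k&&\text{for all $i$ and all }b\notin S.\label{eq:low}
\end{align}
With auxiliary variables for the positive parts, this is a linear program. For $z=\one_{K^*}$, the value $s_b(h)$ indicates whether $h\subseteq K^*$, so this point is feasible. An optimal solution $z$ therefore satisfies
\begin{equation}\label{eq:value}
Y(z)-G(z)/(1-\beta)>C/k.
\end{equation}

\noindent\emph{Step 3: layers.} For $\theta\in(0,1)$, let $K_\theta=\{v:z_v>\theta\}$, which is a piece with top $a$. We have $\int_0^1y(K_\theta)\,d\theta=Y(z)$ and $\int_0^1c(\partial K_\theta)\,d\theta=G(z)$. Define the \emph{layer} $L_\theta=K_{\beta\theta}\setminus K_\theta$.

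Every piece $J\subseteq L_\theta$ is light. Indeed, its top $b$ has $0<z_b\le\theta<1$, so $b\notin S$. Every $u\in J$ has $z_u>\beta z_b$. Hence each demand $h\subseteq J$ has
\[
s_b(h)\ge z_b\bigl(1-r(1-\beta)\bigr)=z_b/k,
\]
and~\eqref{eq:low} gives $w_i(J)\le B_i$.

There are $O(n)$ distinct layers, and we make their components candidates. If one of these has positive gain we are done, so assume that $\gain(L_\theta)\le0$ for all $\theta$. Since $z$ is non-increasing down the tree, $\partial L_\theta\subseteq\partial K_{\beta\theta}$. It follows that $\gain(K_{\beta\theta})\le y(K_\theta)$. Integrating over $\theta\in(0,1)$ yields
\[
\int_0^\beta\gain(K_t)\,dt\le\beta\,Y(z),\qquad\text{so}\qquad
\int_\beta^1\gain(K_t)\,dt\ge(1-\beta)Y(z)-G(z).
\]
Let $\zeta$ be the average of $\one_{K_t}$ over $t\in(\beta,1)$, that is, $\zeta_v=\bigl(1-\frac{1-z_v}{1-\beta}\bigr)^+$. Let $g=Y-G$. This linear function satisfies $g(\one_K)=\gain(K)$ for pieces $K$ with top $a$. So~\eqref{eq:value} gives $g(\zeta)>C/k$.

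\medskip\noindent\emph{Step 4: meeting the budgets exactly.} Assign each demand $h$ to a vertex $u(h)\in h$ of smallest $z$-value. Let $m_i(v)$ be the $w_i$-weight assigned to $v$. Then $w_i(U)\le m_i(U)$ for every $U\subseteq T_a$. As $1/(1-\beta)\ge r$,
\[
\zeta_{u(h)}\le\bigl(1-r(1-z_{u(h)})\bigr)^+\le s_a(h).
\]
By~\eqref{eq:top}, $\zeta$ belongs to the polytope
\[
\bigl\{\xi\in\mathcal P:\ \xi_v=1\text{ if }z_v=1,\quad \xi_v=0\text{ if }z_v\le\beta,\quad \langle m_i,\xi\rangle\le B_i\text{ for all }i\bigr\}.
\]
Compute an extreme point $\xi$ of this polytope that maximizes $g$. Then $g(\xi)>C/k$, and $K=\{v:\xi_v=1\}$ is a light piece with top $a$.

A \emph{plateau} is a maximal piece $J$ on which $\xi$ has a constant value $\xi_J\in(0,1)$. There are at most $d$ plateaus. Otherwise some nonzero linear combination of their indicators would be orthogonal to all the $m_i$. We could add or subtract a small multiple of it and stay in the polytope, contradicting extremality.

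We make $K$ and the plateaus candidates. Let $J$ be a plateau with top $b$. Its vertices satisfy $\beta<z_v\le z_b<1$, so $J\subseteq L_{z_b}$ and $J$ is light. We may thus assume that $\gain(J)\le0$. Since $0<\xi_b<\xi_{p(b)}$, the vertex $b$ is neither in $N$ nor tied, so $c_b\le\tau$. Therefore $g(\one_J)=\gain(J)+c_b\le\tau$. By~\eqref{eq:tau},
\[
\gain(K)=g(\xi)-\sum_J\xi_J\,g(\one_J)>C/k-d\tau\ge0.\qedhere
\]
\end{proof}

\section{Hierarchical Clustering with Demands on Trees}\label{sec:hcd}

We return to a single weight function on pairs.

\begin{theorem}\label{thm:hcd}
For every fixed $\eps>0$, there is a randomized polynomial-time algorithm for HCD on trees whose expected cost is at most $(16/9+\eps)\,\OPT$. Its running time is $n^{2^{O(1/\eps)}}$.
\end{theorem}

We first prove the rounding lemma, then apply it to a bounded range of cluster demands, and finally combine the ranges. The sampling is described with real numbers. Appendix~\ref{app:precision} deals with precision.

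\subsection{A dependent rounding on rooted trees}

Consider a rooted tree, and let $P_v$ be the set of edges on the path from the root to $v$. A \emph{branch} is an edge at the root together with everything below it. We are given finitely many \emph{offers}. Offer $j$ lies on an edge, and has a mass $x_j\ge0$ and a bounded, strictly increasing function $X_j\colon(0,1]\to\mathbb R$. Write $x(F)$ for the total mass on an edge set $F$. Put
\[
\bar X_j=\Ex\min\{X_j(U),X_j(U')\},\qquad U,U'\text{ independent and uniform on }(0,1].
\]
A \emph{token} is a pair $(j,t)$ with $t\in(0,1]$. It lies on the edge of $j$ and has \emph{value} $X_j(t)$. Let $\nu$ be the measure on tokens with density $2x_j\,dt$. The \emph{intensity} of a random set of tokens is the measure giving the expected number of its members in each measurable set.

\begin{lemma}\label{lem:round}
One can draw a random set of tokens with the following properties.
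\begin{enumerate}
\item[(i)] Each edge receives at most one token, the intensity is at most $\nu$, and different branches are independent.
\item[(ii)] For all $u,v$, the set $P_u\cup P_v$ receives no token with probability at most $(1-x(P_u\cup P_v))^+$.
\item[(iii)] Let $u,v$ be vertices and $M\in\mathbb R$. Let $Z$ be the minimum of $M$ and the values of the tokens drawn on $P_u\cup P_v$. If the offers on $P_u\cup P_v$ are given weights $0\le\pi_j\le x_j$ with $\sum_j\pi_j\le1$, then
\[
\Ex Z\le\sum_j\pi_j\bar X_j+\Bigl(1-\sum_j\pi_j\Bigr)M .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Define the \emph{key} of the token $(j,t)$ by
\[
\kappa_j(t)=\frac2{t^2}\int_0^ts\,X_j(s)\,ds=\int_0^12s\,X_j(ts)\,ds.
\]
It is continuous and strictly increasing in $t$. For $U,U'$ independent and uniform on $(0,p]$,
\begin{equation}\label{eq:key}
\begin{aligned}
\kappa_j(p)&=\Ex\max\{X_j(U),X_j(U')\},\\
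\Ex\,\kappa_j(U)&=\frac2{p^2}\int_0^p(p-s)X_j(s)\,ds=\Ex\min\{X_j(U),X_j(U')\}.
\end{aligned}
\end{equation}
The second line follows by exchanging the order of integration.

Let the \emph{cutoff} $\Theta_v$ be the least $\theta$ for which the tokens on $P_v$ of key at most $\theta$ have $\nu$-measure $1$. Put $\Theta_v=\infty$ if there is no such $\theta$. This measure is continuous in $\theta$, so cutoffs do not increase down the tree. Let $\nu_v$ be the restriction of $\nu$ to the tokens on $P_v$ of key at most $\Theta_v$. Its total mass is $\min\{1,2x(P_v)\}$.

We proceed from the root, letting each vertex $v$ \emph{hold} at most one token, distributed according to $\nu_v$. The root holds none. Let $e$ be the edge from $v$ to its parent. If the parent holds a token of key at most $\Theta_v$, then $v$ inherits it. This produces exactly the part of $\nu_v$ outside $e$; let $\gamma$ be the mass of that part. Otherwise $v$ draws a new token from $\nu_v|_e/(1-\gamma)$, using fresh randomness. This measure has mass at most $1$, and with the remaining probability $v$ holds nothing. The output is the set of all drawn tokens.

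Property (i) is immediate. For (ii), note that one of $u,v$ holds a token with probability $\min\{1,2\max\{x(P_u),x(P_v)\}\}\ge\min\{1,x(P_u\cup P_v)\}$.

For (iii), put $\Theta=\min\{M,\Theta_u,\Theta_v\}$. Call a token \emph{good} if it lies on $P_u\cup P_v$ and has key at most $\Theta$. The good tokens of offer $j$ form an interval $(0,p_j]$, possibly empty. All cutoffs along the two paths are at least $\Theta$. This has three consequences.
\begin{itemize}
\item On good tokens, the intensity of the output is exactly $\nu$.
\item A good token, once drawn, is inherited by all lower vertices of the two paths. So each path receives at most one good token.
\item Given which offers supply the drawn good tokens, their coordinates are independent and uniform on the intervals $(0,p_j]$. Indeed, the process along the two paths does not depend on the coordinate of a good token, so these coordinates can be sampled last.
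\end{itemize}
Condition on these offers, and let $\Ex'$ denote the conditional expectation. There are three cases.
\begin{enumerate}
\item No good token is drawn. A vertex with a finite cutoff holds a token almost surely, so in this case $\Theta=M$. Hence $Z\le\Theta$.
\item One good token is drawn, from offer $j$. A mean is the average of the expected minimum and the expected maximum of two copies. By~\eqref{eq:key} and $\kappa_j(p_j)\le\Theta$, we get $\Ex'Z\le\Ex'X_j\le\frac12(\Ex'\kappa_j+\Theta)$.
\item Two good tokens are drawn, from offers $j$ and $j'$. If their values exceed a given level with probabilities $a$ and $a'$, their minimum does so with probability $aa'\le(a^2+a'^2)/2$. By~\eqref{eq:key}, $\Ex'Z\le\frac12(\Ex'\kappa_j+\Ex'\kappa_{j'})$.
\end{enumerate}
In each case $\Ex'Z\le\Theta-\frac12\Ex'\sum(\Theta-\kappa)$, where the sum is over the drawn good tokens. Removing the conditioning and using $\int_0^1\kappa_j=\bar X_j$, we obtain
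\[
\Ex Z\le\Theta-\sum_jx_j\int_0^1\bigl(\Theta-\kappa_j(t)\bigr)^+dt\le\Theta-\sum_j\pi_j(\Theta-\bar X_j).
\]
Since $\Theta\le M$ and $\sum_j\pi_j\le1$, this proves (iii).
\end{proof}

\subsection{A bounded range of demands}

Let $R\ge2$ be an integer, and let $H$ be a tree with rational demands and $w(H)\le R$. A labeling $\lambda\colon E_H\to\{0,2,3,\dots,R\}$ is \emph{valid} if, for each $q\in\{1,\dots,R\}$, deleting the edges of label greater than $q$ leaves components of demand at most $q$. Put $\price(0)=0$ and $\price(q)=\frac{16}9q+6$ for $q>0$.

\begin{lemma}\label{lem:range}
In time $n^{O(R^3)}$ one can sample a sequence of edges of $H$ such that:
\begin{enumerate}
\item[(a)] the expected cost of deleting them in this order is at most $\sum_ec(e)\price(\lambda(e))$ for every valid labeling $\lambda$;
\item[(b)] for each vertex, the expected demand of its component after these deletions is at most $2$.
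\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the skeleton.} The \emph{volume} of a vertex set is the sum of its weighted degrees in the demand graph of $H$. The total volume is at most $2R$. Root $H$. Repeatedly select a deepest vertex whose remaining subtree has volume greater than $1$, and remove that subtree. The selected vertices and the root form a set $\mathcal L$ with $|\mathcal L|\le2R$, and each component of $H\setminus\mathcal L$ has volume at most $1$.

The \emph{skeleton} $S$ is the smallest subtree containing $\mathcal L$. We will apply Lemma~\ref{lem:round} with $S$ contracted to the root. So $P_v$ is the path from $S$ to $v$, and the non-skeleton vertices of each branch have volume at most $1$.

Let $\lambda$ be valid. Keep the label of a skeleton edge if, for some $q\in\{1,\dots,R\}$ and $z,z'\in\mathcal L$, it is the first edge of label greater than $q$ on the path from $z$ to $z'$. Reset the other skeleton labels to $0$. For each $q$, the components meeting $\mathcal L$ retain their boundary edges and are unchanged. All other components have demand at most $1$. The labeling thus remains valid, its price does not increase, and it has at most $4R^3$ nonzero skeleton labels. We enumerate all labelings $\sigma$ of the skeleton with at most this many nonzero labels.

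\medskip\noindent\emph{Step 2: the relaxation.} Let $\sigma(u,v)$ be the largest label of a skeleton edge on the $u$--$v$ path, or $0$ if there is no such edge. For a demand $h=uv$, put $\sigma(a,h)=\min\{\sigma(a,u),\sigma(a,v)\}$. Introduce variables $x_{e,q}\ge0$ for $e\notin E_S$ and $q\in\{2,\dots,R\}$. For real $q\ge0$ define
\[
s_h(q)=\one[\sigma(u,v)\le q]\cdot\Bigl(1-\sum_{e\in P_u\cup P_v}\ \sum_{q'>q}x_{e,q'}\Bigr)^+ .
\]
We solve the linear program
\begin{align*}
\min\quad&\sum_{e\in E_S}c(e)\price(\sigma(e))+\sum_{e,q}c(e)\price(q)\,x_{e,q}\\
\text{subject to}\quad&\sum_{h:\,\sigma(a,h)\le q}w(h)\,s_h(q)\le q\qquad\text{for all }a\in H,\ q\in\{1,\dots,R\}.
\end{align*}
A valid labeling extending $\sigma$ gives a feasible integral solution. Indeed, after deleting the edges of label greater than $q$, every demand counted in the constraint lies in the component of the skeleton vertex nearest to $a$.

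Choose $\sigma$ and $x$ with the smallest objective value $\Pi$. By Step~1, $\Pi\le\sum_ec(e)\price(\lambda(e))$ for every valid $\lambda$. Since all labels belong to $\{0,2,\dots,R\}$, the constraints imply
\begin{equation}\label{eq:anchor}
\sum_{h:\,\sigma(a,h)\le q}w(h)\,s_h(q)\le q+1\qquad\text{for all $a$ and all real }q\ge0 .
\end{equation}

\noindent\emph{Step 3: rounding.} Each pair $j=(e,q)$ is an offer on $e$ of mass $x_{e,q}$. The token $(j,t)$ gives $e$ the label $q\sqrt{1-t}$. Let $\mu$ be the measure on (edge, label) pairs consisting of the image of $\nu$ and a unit mass at $(e,\sigma(e))$ for each skeleton edge with $\sigma(e)>0$. Since $\int_0^12\sqrt{1-t}\,dt=\frac43$,
\begin{equation}\label{eq:mu}
\begin{aligned}
\Gamma:=\int c(e)\,d\mu(e,\ell)&=\sum_{e\in E_S:\,\sigma(e)>0}c(e)+2\sum_{e,q}c(e)\,x_{e,q},\\
\Lambda:=\int c(e)\,\ell\,d\mu(e,\ell)&=\sum_{e\in E_S}c(e)\sigma(e)+\frac43\sum_{e,q}c(e)\,q\,x_{e,q}.
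\end{aligned}
\end{equation}
Fix an endpoint $a_e$ of every edge $e$, and define
\[
f_u(\theta)=\int c(e)\,\one\bigl[\ell\ge\max\{\theta,\sigma(a_e,u)\}\bigr]\,d\mu(e,\ell).
\]
This function is non-increasing in $\theta$, and $f_{a_e}=f_u$ for $e\in P_u$. It will bound the cost of the edges for which $u$ waits until label $\theta$ is reached. For $j=(e,q)$ set
\[
X_j(t)=f_{a_e}\bigl(q\sqrt{1-t}\bigr)+\eta t,\qquad \eta=\Gamma/R .
\]
The term $\eta t$ only makes $X_j$ strictly increasing. If $\Gamma=0$ we take $\eta=1$; all deletions are then free and (a) is trivial.

Draw tokens by Lemma~\ref{lem:round}. Delete the edges that received a token and the skeleton edges with $\sigma(e)>0$, in order of decreasing label.

\medskip\noindent\emph{Step 4: proof of (a).} Each demand $h$ pays $w(h)c(e)$ for every edge $e$ deleted from a component containing $h$. Call $e$ \emph{near} $h$ if $e$ lies in a branch that has an endpoint of $h$ among its non-skeleton vertices, and \emph{far} otherwise. An edge is near demands of total weight at most $1$. So the expected total payment for near edges is at most $\Gamma$.

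Fix $h=uv$. Suppose that a far edge $e$ of label $\ell$ is deleted from a component containing $h$. This component contains the paths from $a_e$ to $u$ and to $v$, which include $P_u$ and $P_v$. It contains no edge of label greater than $\ell$. Hence $\ell$ is at least each of $\sigma(a_e,u)$, $\sigma(a_e,v)$, $\sigma(u,v)$, and the label of every token drawn on $P_u\cup P_v$.

The labels of far edges are independent of the tokens on $P_u\cup P_v$, and their intensity is at most $\mu$. Given those tokens, the expected cost of the far edges for which $h$ pays is therefore at most $Z_h$. Here $Z_h$ is the variable $Z$ of Lemma~\ref{lem:round}(iii) with $M=f_u(\sigma(u,v))$.

To choose the weights $\pi_j$, scan the offers $(e,q)$ on $P_u\cup P_v$ with $q>\sigma(u,v)$ in order of decreasing $q$. Take as much of each as possible, keeping the total at most $1$. Let the random variable $q_h$ equal $q$ with probability $\sum_e\pi_{(e,q)}$, and $\sigma(u,v)$ with the remaining probability. By construction,
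\[
\Pr[q_h\le q]=s_h(q)\qquad\text{for all }q\ge0 .
\]
Independently, let $\omega=\sqrt{1-\min\{U,U'\}}$ with $U,U'$ independent and uniform on $(0,1]$. Then $\Pr[\omega\le t]=t^4$ for $t\in[0,1]$, so $\Ex[1/\omega]=4/3$.

Put $f_h=\max\{f_u,f_v\}$. For an offer $j=(e,q)$ on $P_u\cup P_v$ we have $\bar X_j\le\Ex f_h(q\omega)+\eta$. Since $\omega\le1$, we also have $M\le\Ex f_h(\sigma(u,v)\,\omega)$. Lemma~\ref{lem:round}(iii) now gives
\begin{align*}
\Ex Z_h-\eta\le\Ex f_h(q_h\omega)
&\le\int c(e)\,\Pr[q_h\omega\le\ell]\cdot\one[\sigma(a_e,h)\le\ell]\,d\mu(e,\ell)\\
&\le\int c(e)\,\Ex\Bigl[s_h(\ell/\omega)\cdot\one[\sigma(a_e,h)\le\ell/\omega]\Bigr]\,d\mu(e,\ell).
\end{align*}
Multiply by $w(h)$, sum over $h$, and apply~\eqref{eq:anchor} with $a=a_e$ and $q=\ell/\omega$. This yields
\[
\sum_hw(h)\,\Ex Z_h\le\eta R+\int c(e)\Bigl(\frac43\ell+1\Bigr)d\mu(e,\ell)=\frac43\Lambda+2\Gamma.
\]
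Including the near edges, the expected cost is at most $\frac43\Lambda+3\Gamma$. By~\eqref{eq:mu}, this is at most $\Pi$.

\medskip\noindent\emph{Step 5: proof of (b).} If the final component of a vertex $a$ misses the skeleton, it lies in a branch and has demand at most $1$. Otherwise, each demand $h=uv$ inside it has $\sigma(a,h)=\sigma(u,v)=0$, and no token was drawn on $P_u\cup P_v$. By Lemma~\ref{lem:round}(ii) and~\eqref{eq:anchor} with $q=0$, the expected weight of all such demands is at most $1$. Adding the two contributions proves (b).
\end{proof}

\subsection{Combining the ranges}

\begin{proof}[Proof of Theorem~\ref{thm:hcd}]
We may assume $W\ge1$. Let $k=\lceil33/\eps\rceil$ and $R=2^k$, and run the following algorithm.

\medskip
\begin{algorithm}[H]
\caption{Hierarchical clustering by ranges of demand}
Choose $b\in\{0,\dots,k-1\}$ uniformly, and put $Q_i=2^{b+ik}$\;
Let $m\ge-1$ be the least integer with $Q_{m+1}\ge W$\;
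\For{$i=m,m-1,\dots,-1$}{
Apply Lemma~\ref{lem:range} to each current component, with demands divided by $Q_i$, and delete the resulting sequence\;\label{line:range}
Let $F_i$ be a $3$-approximate GPD solution for $T$ with budget $Q_i$ (Corollary~\ref{cor:gpd}), and delete its remaining edges\;\label{line:clean}
}
Delete all remaining edges\;
}
\end{algorithm}
\medskip

At the start of round $i$, every component has demand at most $Q_{i+1}=RQ_i$, so Lemma~\ref{lem:range} applies. Since $Q_{-1}<1$, all components have demand $0$ after the last round, and the final deletions are free.

Fix $b$ and $i$. Define $\lambda_i(e)=\min\{\lceil\lambda^*(e)/Q_i\rceil,R\}$ for $e\in E^*_{Q_i}$, and $\lambda_i(e)=0$ otherwise. This labeling is valid on every current component. For $1\le q<R$, the edges of label greater than $q$ are those of $E^*_{qQ_i}$. For $q=R$ the condition holds for the whole component. By Lemma~\ref{lem:range}(a), the expected cost of line~\ref{line:range} is at most
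\[
\sum_{e\in E^*_{Q_i}}c(e)\Bigl(\tfrac{16}9\bigl(\min\{\lambda^*(e),Q_{i+1}\}+Q_i\bigr)+6Q_i\Bigr).
\]
The set $F_i$ does not depend on the rounding. By Lemma~\ref{lem:range}(b), the expected cost of line~\ref{line:clean} is at most $2Q_i\,c(F_i)\le6Q_i\,c(E^*_{Q_i})$. As $\frac{32}9+12<16$, the expected cost of round $i$ is at most
\[
\sum_{e\in E^*_{Q_i}}c(e)\Bigl(\tfrac{16}9\bigl(\min\{\lambda^*(e),Q_{i+1}\}-Q_i\bigr)+16\,Q_i\Bigr).
\]
For a fixed edge $e$, the differences $\min\{\lambda^*(e),Q_{i+1}\}-Q_i$ telescope to at most $\lambda^*(e)$. Each power of two is one of the $Q_i$ with probability at most $1/k$, so
\[
\Ex_b\sum_{i:\,Q_i<\lambda^*(e)}Q_i\le\frac{2\lambda^*(e)}k .
\]
By~\eqref{eq:levels}, the expected total cost is at most $(16/9+32/k)\,\OPT$. The remaining $\OPT/k$ covers the error from finite precision.
\end{proof}

\section*{Generative AI usage disclosure}

This manuscript, including its proofs, was produced by an AI system. It has not been refereed.

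\appendix
\section{Deferred Proofs}

\subsection{Cost scaling in Theorem~\ref{thm:gpd}}\label{app:scale}

If deleting all edges of cost $0$ is feasible, return this solution. Otherwise guess the largest cost $c_{\max}>0$ in an optimal solution. Replace each cost $c(e)\le c_{\max}$ by $\lceil kn\,c(e)/c_{\max}\rceil$, and each larger cost by $4kn^3$. The new optimum is at most $kn^2$. Since $\alpha\le3n$, an $\alpha$-approximate solution uses no edge of the second kind. In the original units, rounding adds at most $c_{\max}/k$ to the optimum, which is itself at least $c_{\max}$. So the loss is a factor of at most $1+1/k$. We return the cheapest solution over all guesses.

\subsection{Finite precision in Theorem~\ref{thm:hcd}}\label{app:precision}

In Lemma~\ref{lem:range}, $f_u(\theta)$ is piecewise linear in $\theta^2$, with polynomially many pieces and rational data. Hence each $X_j$ is piecewise linear, and each key $\kappa_j$ is an explicit piecewise rational function with slope at least $2\eta/3$. Bisection therefore computes the intervals of tokens below each cutoff to within $\nu$-measure $2^{-N}$, in time polynomial in $N$ and the input length. Labels are only compared with each other, so we can work with their squares. It follows that polynomially many random bits suffice to sample the deletion order to within exponentially small total variation distance.

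We first delete all edges of cost $0$ and treat the resulting components separately. This is free, and the optima of the components sum to at most $\OPT$. A component of positive demand then has optimum at least $1$, while every deletion order costs at most $W\cdot c(E)$. A total variation error of $1/(kW\,c(E))$ thus adds at most $\OPT/k$ to the expected cost.

\end{document}
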